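# The Price of Universality for Confidence Sets in Convex Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker who works with a sample would like a small confidence set for the efficient decisions without supplying a growth function or similar information about the true problem. We determine how many observations this costs, for $k$ expected convex objectives on a known compact convex set in $R^p$ and i.i.d. data.

Our set consists of the weakly efficient solutions for the distributions in an explicit Hellinger ball around the empirical distribution. For every sample size it covers each true weakly efficient solution with prescribed probability. It also yields a neighborhood of any given set that covers all of them at once.

We compare it with procedures that are tailored to the true distribution but remain valid for all others. At a fixed confidence level, every region that such a procedure certifies with $n$ observations is certified by our set with $O(n(p+n))$ observations. Suppose, in addition, that the objectives are 1-Lipschitz, the feasible set has diameter at most one, and the competitor also covers decisions within $\eta$ of weak efficiency. Then

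$$O\Big(n\big(p+\min\{n,\sqrt{p\ln(5k/\eta)}\}\big)\Big)$$

observations suffice. For $p\ge2$, $n\ge1000$ and $0\le\eta\le(np)^{-8}$, no method has a better worst-case order. The upper bounds apply to the Markowitz model with bounded returns.

**Keywords:** multiobjective programming, universal confidence sets, relaxation, adaptation, Hellinger distance, Markowitz model

## 1 Introduction

When the distribution in a decision problem is replaced with a sample, the efficient decisions of the resulting problem are random. Universal confidence sets, introduced by Pflug [19] and developed by Vogel [26], describe where the true decisions can lie. They keep their level for every sample size.

For several objectives, Vogel [27] gives two constructions. One enlarges the approximate solution set by a radius computed from continuity and growth functions of the true problem. The other, relaxation, shifts the order cone by a uniform error bound and needs no such functions. Relaxation can be wasteful. Already for the integrand $(x-\xi)^2$ with bounded $\xi$, it gives width of order $n^{-1/4}$ where $n^{-1/2}$ is possible.

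This raises the question of how much must be lost by a procedure that knows nothing about the true problem. We measure the loss against the following competitor. It is told the true distribution $P$ and a region $G$, and it has to confirm from $n$ observations that all weakly efficient solutions lie in $G$. It may exploit the growth, the variances, the ties and every other feature of $P$. Its only obligation is to remain valid if the data come from another distribution of the model.

We construct one set $C_m$ from $m$ observations, without reference to $P$ or $G$, that matches all these competitors. For convex problems on a known compact convex set, and at a fixed level, the following sample sizes suffice.

| Assumptions | The competitor must cover | Order of $m$ |
|---|---|---|
| convexity and integrability | the weakly efficient solutions | $n(p+n)$ |
| also Lipschitz constant and diameter at most 1 | all decisions within $\eta$ of weak efficiency | $n\big(p+\min\{n,\sqrt{p\ln(5k/\eta)}\}\big)$ |

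Both orders are optimal in the worst case if $p\ge2$, $n\ge1000$ and $\eta\le(np)^{-8}$. Thus the loss is at most quadratic however degenerate the problem is, and it can be quadratic with two variables. In the second line it is only a factor of order $p$, even for $e^p$ objectives and tolerance $e^{-p}$.

Recent finite-sample bounds for multiobjective problems, such as [16], use covering arguments. For one convex objective, Guigues, Juditsky and Nemirovski [9] bound the optimal value without uniform convergence. The closest work on solutions is that of Takatsu and Kuchibhotla [24]. Their sample-splitting sets for one objective adapt to unknown curvature, with diameter bounds under a growth condition at a unique minimizer. Chatterjee, Duchi, Lafferty and Zhu [4] introduced a local benchmark for stochastic convex optimization and attained it, up to logarithms, in dimension one; see [12] for recent work on instance-optimal algorithms. Our comparison is with every valid procedure, at every distribution and for every region. Competitive guarantees of this kind were studied for closeness testing in [1].

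Divergence balls around the empirical distribution are familiar from empirical likelihood [18], minimum Hellinger distance methods [14] and robust optimization [7]. Their usual calibration is asymptotic, as is the large-deviation optimality in [13]. What we add is a finite-sample calibration and a sharp finite-sample comparison.

The calibration (Lemma 4.1) uses the dual form of empirical likelihood [11, 18]. Universal portfolios [6, 17] control this dual at the cost of a factor $\ln m$. We avoid that factor by a leave-one-out argument in the spirit of [15], made exponential by a device related to [2]. The quadratic comparison uses the resampling idea of [21]. The square root in the finer comparison comes from Lemma 5.1, an information inequality related to Stam's bound [23]. The lower bound combines the gap between testing with and without advice [5], codes of large dual distance [3], and maxima of affine functions as in [8].

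We have not optimized constants, and we make no claim about the cost of computing $C_m$.

Section 2 fixes the model, and section 3 places the Markowitz model in it. Coverage is proved in section 4, the comparison in section 5, and the lower bound in section 6.

## 2 Mathematical Model

Let $\Gamma\subset R^p$ be nonempty, compact and convex, and let $\Xi$ be a Borel subset of a Polish space. The integrand $f=(f^1,\dots,f^k):R^p\times\Xi\to R^k$ has components that are convex in $x$ and Borel in $\xi$.

The model may include $\ell\ge0$ moment conditions, for instance a variance bound for unbounded data. Let $\gamma:\Xi\to R^\ell$ be Borel and $K\subset R^\ell$ closed and convex. By $\mathcal Q$ we denote the set of distributions $Q$ under which $\gamma$ and all $f(x,\cdot)$ are integrable and $\int\gamma\,dQ\in K$. Put $d:=p+\ell$. The abstract and the introduction refer to $\ell=0$.

For $Q\in\mathcal Q$ consider the problem

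$$\min_{x\in\Gamma}f_Q(x),\qquad f_Q(x):=\int f(x,\xi)\,Q(d\xi).$$

Strict inequalities between vectors are meant componentwise. For $\eta\ge0$ let

$$S^\eta(Q):=\{x\in\Gamma:\ \nexists\,y\in\Gamma\text{ with }f_Q(y)<f_Q(x)-\eta1^k\}.$$

Then $S^0(Q)$ is the set of weakly efficient solutions, and $W(Q):=f_Q(S^0(Q))$ is the set of weakly efficient points. Both are nonempty and compact, and they contain their efficient counterparts. We use the following standard fact.

**(Sc)** A point belongs to $S^0(Q)$ if and only if it minimizes $w^Tf_Q$ on $\Gamma$ for some probability vector $w$. One can choose $w$ with at most $p+1$ nonzero entries.

Indeed, for $x\in S^0(Q)$ the convex sets $\{y\in\Gamma:f^i_Q(y)<f^i_Q(x)\}$ have no common point. By Helly's theorem the same holds for at most $p+1$ of them, and [20, Theorem 21.1] supplies $w$. The converse is immediate.

We write TV for the total variation distance, KL for the Kullback-Leibler divergence, and $h^2(R,Q):=1-\int\sqrt{dR\,dQ}$. The function $h^2$ is jointly convex, and

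$$\mathrm{TV}(R^n,Q^n)\le\sqrt{2n\,h^2(R,Q)}.\tag{1}$$

$U_rA$ is the closed Euclidean $r$-neighborhood of $A$.

Let $\xi_1,\dots,\xi_m$ be i.i.d. with distribution $P\in\mathcal Q$, and let $P_m$ be their empirical distribution. For $\alpha\in(0,1)$ define

$$\delta_m:=\frac{14d+2\ln(1/\alpha)}{m},$$

$$\mathcal B_m:=\{Q\in\mathcal Q:\ Q\text{ has finite support},\ h^2(P_m,Q)\le\delta_m\},\qquad C_m:=\bigcup_{Q\in\mathcal B_m}S^0(Q).$$

The distributions in $\mathcal B_m$ reweight the observations and may put a little mass on unobserved scenarios. The events used below are obtained from Borel sets by projection and complementation. They are universally measurable, and we work with completed probabilities.

**Definition.** Let $G\subset\Gamma$ be Borel. A measurable function $\varphi:\Xi^n\to[0,1]$ is an *$\eta$-certificate of size $n$ for $G$ at $P$* if

$$P^n\varphi\ge\tfrac23,\qquad\text{and}\qquad Q^n\varphi\le\tfrac13\ \text{ for all }Q\in\mathcal Q\text{ with }S^\eta(Q)\not\subset G.$$

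Here $Q^n\varphi=\int\varphi\,dQ^n$, and $\varphi$ may depend on $P$ and $G$ in any way.

Confidence sets give rise to certificates. Suppose that a random set $C$, built from $n$ observations, covers each point of $S^\eta(Q)$ with probability at least $2/3$ under every $Q\in\mathcal Q$. If $C\subset G$ has probability at least $2/3$ under $P$, then the indicator of this event is an $\eta$-certificate.

Some statements need one or both of the following conditions.

**(N)** $\Gamma$ has diameter at most 1, and all $f^i_Q$, $Q\in\mathcal Q$, are 1-Lipschitz on $\Gamma$.

**(T)** For every $v$ with $\|v\|\le1$ there is $R_v\in\mathcal Q$ such that all functions $f^i_{R_v}(x)-v^Tx$ are constant on $\Gamma$.

A problem with diameter $D$ and Lipschitz constant $L$ is brought into the form (N) by scaling, which replaces $\eta$ with $\eta/(LD)$. Condition (T) says that the model allows linear perturbations.

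## 3 The Markowitz Model

Let $\rho\in[-1,1]^p$ be the vector of returns, and let the portfolios satisfy $x\ge0$, $\sum_jx_j\le1$. The objectives are $-\mathrm E\,x^T\rho$ and $\mathrm{var}(x^T\rho)$. To write both as expectations, add a variable $t\in[-1,1]$ and set

$$f^1((x,t),\rho):=-x^T\rho,\qquad f^2((x,t),\rho):=(x^T\rho-t)^2.$$

The expectation of $f^2$ is at least the variance, with equality at $t=\mathrm E\,x^T\rho$. Hence, for every $\eta\ge0$, the projection of $S^\eta(Q)$ onto the $x$-coordinates is the corresponding set of the mean-variance problem.

The new problem is convex and has $p+1$ variables, and $LD\le12\sqrt{p+1}$. The covariance matrix may be singular, and expected returns may coincide.

## 4 Coverage of the Solution Sets

We first show that $d$ expectations can be corrected exactly by a small change of the empirical distribution. Only first moments are needed.

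**Lemma 4.1.** Let $g:\Xi\to R^d$ be Borel and $P$-integrable. With probability at least $1-\alpha$ there is a finitely supported $Q$ with

$$\int g\,dQ=\int g\,dP\qquad\text{and}\qquad h^2(P_m,Q)\le\delta_m.$$

Its support can be chosen in any prescribed Borel set of $P$-measure one.

**Proof.** We may assume $\int g\,dP=0$. Shrink $\Xi$ to a subset of the prescribed set, of measure one, on which $g$ takes values in the support of its law. Let $K_0$ be the closed convex hull of this support. We work in the linear span of $K_0$; if the span is $\{0\}$, take $Q=P_m$.

We have $0\in\operatorname{int}K_0$, since a supporting hyperplane at the mean would carry the law of $g$. Also $\operatorname{int}K_0\subset\operatorname{conv}g(\Xi)$, since this convex set is dense in $K_0$. The set

$$\mathcal L:=\{\lambda:\ 1+\lambda^Ty\ge0\ \ \forall y\in K_0\}$$

is therefore compact and convex.

Write $g_i:=g(\xi_i)$. For $J\subset\{1,\dots,m\}$ let $\lambda_J$ be the maximizer of least norm of $\sum_{i\in J}\ln(1+\lambda^Tg_i)$ over $\mathcal L$. For $J\ne\emptyset$ let $P_J$ be the empirical distribution of $(\xi_i)_{i\in J}$. Denote by $D_J$ the infimum of $h^2(P_J,Q)$ over all finitely supported $Q$ with $\int g\,dQ=0$.

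Fix $J$ with $j\ge1$ elements and put $r_i:=1+\lambda_J^Tg_i>0$. Optimality of $\lambda_J$ gives

$$\sum_{i\in J}\frac{(\lambda-\lambda_J)^Tg_i}{r_i}\le0\qquad\forall\lambda\in\mathcal L.\tag{2}$$

*Step 1: construction of $Q$.* With $q_i:=1/(jr_i)$, relation (2) reads $\sum_iq_i(1+\lambda^Tg_i)\le1$. In particular $\sum_iq_i\le1$. For $\varepsilon\in(0,1)$ let

$$q_0:=1-(1-\varepsilon)\sum_iq_i\in[\varepsilon,1],\qquad y:=-\frac{1-\varepsilon}{q_0}\sum_iq_ig_i.$$

Then $q_0(1+\lambda^Ty)\ge\varepsilon$, and so $1+\lambda^Ty\ge\varepsilon$, for all $\lambda\in\mathcal L$. The bipolar theorem yields $y\in(1-\varepsilon)K_0\subset\operatorname{int}K_0$. Hence $y=\int g\,dR$ for a finitely supported $R$.

Let $Q$ consist of $q_0R$ and the masses $(1-\varepsilon)q_i$ at the points $\xi_i$. Then $\int g\,dQ=0$ and $1-h^2(P_J,Q)\ge\sum_i\sqrt{(1-\varepsilon)q_i/j}$. Letting $\varepsilon\to0$ we obtain

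$$D_J\le\frac1j\sum_{i\in J}(1-r_i^{-1/2}).\tag{3}$$

*Step 2: removal of one observation.* Fix $i\in J$ and define $z\in R^J$ by $z_s:=(\lambda_{J\setminus\{i\}}-\lambda_J)^Tg_s/r_s$. Then $z_i\ge-1$, and $z_s>-1$ for $s\ne i$. Relation (2) and its analogue for $J\setminus\{i\}$ give

$$\sum_{s\in J}z_s\le0,\qquad\sum_{s\ne i}\frac{z_s}{1+z_s}\ge0.$$

With $a_i:=-z_i$, subtraction yields

$$0\le\sum_{s\ne i}\frac{z_s^2}{1+z_s}\le a_i\le1.$$

It follows that $z_s\le2$ for $s\ne i$, and therefore $\|z\|^2\le3a_i+a_i^2\le4a_i$.

The vector $z$ lies in the space of all vectors $(\lambda^Tg_s/r_s)_{s\in J}$. This space has dimension at most $d$ and does not depend on $i$. If $\Pi$ is the orthogonal projection onto it, then $a_i^2\le\Pi_{ii}\|z\|^2\le4\Pi_{ii}a_i$. Consequently

$$\sum_{i\in J}a_i\le4\operatorname{tr}\Pi\le4d.$$

For $r>0$ and $a\in[0,1]$ we have

$$\ln\frac{1+r(1-a)}2\ge1-r^{-1/2}-(1+\ln2)\,a.$$

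By concavity in $a$ it suffices to check the endpoints. The case $a=1$ is clear, and for $a=0$ use $\ln\frac{1+r}2\ge\ln\sqrt r\ge1-r^{-1/2}$. Since $1+\lambda_{J\setminus\{i\}}^Tg_i=r_i(1-a_i)$, we conclude from (3) that

$$\frac1j\sum_{i\in J}\ln\Big(1+\tfrac12\lambda_{J\setminus\{i\}}^Tg_i\Big)\ge D_J-\frac{6.8\,d}{j}.\tag{4}$$

*Step 3: an exponential moment.* For a permutation $\pi$ of $\{1,\dots,m\}$ put

$$M_\pi:=\prod_{m/2<j\le m}\Big(1+\tfrac12\lambda_{\{\pi(1),\dots,\pi(j-1)\}}^Tg_{\pi(j)}\Big).$$

Each factor is positive and has conditional mean one given the preceding observations. Thus $\mathrm EM_\pi=1$.

Let $D:=D_{\{1,\dots,m\}}$. By convexity of $h^2$, the average of $D_J$ over all sets of size $j$ is at least $D$. There are at least $m/2$ factors, and $\sum_{m/2<j\le m}1/j\le1$. So (4) shows that the average of $\ln M_\pi$ over all $\pi$ is at least $mD/2-6.8d$. Jensen's inequality gives

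$$\mathrm E\exp(mD/2-6.8d)\le1.$$

By Markov's inequality, $D\le(13.6d+2\ln(1/\alpha))/m<\delta_m$ with probability at least $1-\alpha$. □

**Theorem 1.** In the model of section 2, the following assertions hold for every $P\in\mathcal Q$ and every $m$.

(i) Each $x\in S^0(P)$ belongs to $C_m$ with probability at least $1-\alpha$.

(ii) Let $\Psi\subset R^p$ be nonempty and fixed, or computed from an independent sample. Put $\beta_m:=\sup_{x\in C_m}\operatorname{dist}(x,\Psi)$, with $\sup\emptyset=0$. Then $S^0(P)\subset U_{\beta_m}\Psi$ with probability at least $1-\alpha$.

(iii) If $\Gamma$ is covered by $N$ sets of diameter at most $r$, then $S^0(P)\subset U_rC_m$ with probability at least $1-N\alpha$.

**Proof.** (i) Choose $w$ according to (Sc). There is $v\in\partial(w^Tf_P)(x)$ with $v^T(y-x)\ge0$ for all $y\in\Gamma$. For a convex integrand with everywhere finite expectation, each subgradient of the expectation is the integral of a measurable selection of subgradients [22, Theorem 7.47]. Thus $v=\int u\,dP$, where $u(\xi)\in\partial(w^Tf(\cdot,\xi))(x)$ on a set of measure one.

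Apply Lemma 4.1 to $g=(u,\gamma)$ on this set. With probability at least $1-\alpha$ we find $Q\in\mathcal B_m$ with $\int u\,dQ=v$. Then $v\in\partial(w^Tf_Q)(x)$, so $x$ minimizes $w^Tf_Q$ on $\Gamma$ and belongs to $S^0(Q)$.

(ii) Apply (i) to a point of $S^0(P)$ with the largest distance from $\Psi$.

(iii) Apply (i) to one point of $S^0(P)$ in each covering set that meets $S^0(P)$. □

Part (ii) has the form of the outer approximations in [27], but the radius is now read off from the data. The number of objectives does not enter $\delta_m$.

## 5 Comparison with Tailored Procedures

If $C_m$ often leaves $G$, then the empirical distribution is often close to a distribution that every certificate must reject. We have to show that $n$ observations cannot tell these distributions from $P$. The next lemma does this when they fall into finitely many convex classes.

**Lemma 5.1.** Let $A\subset\Xi^m$ have probability $P^m(A)=e^{-b}>0$. Let $Z$ have distribution $P^m(\cdot\,|A)$, and denote its empirical distribution by $P_Z$. Suppose that $T$ is a function of $Z$ with at most $e^H$ values. Put $R_T:=\mathrm E[P_Z|T]$ and $\nu:=\mathrm E[R_T^{\,n}]$. Then

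$$\mathrm{KL}(\nu\,\|\,P^n)\le\frac{nb}m+\frac{n^2(b+H)}{2m^2}.$$

**Proof.** If $\mu$ is a distribution on $\Xi^m$ and $\bar\mu$ the average of its marginals, the chain rule and convexity give $m\,\mathrm{KL}(\bar\mu\|P)\le\mathrm{KL}(\mu\|P^m)$. Apply this to the conditional law of $Z$ given a random element $Y$. With $I$ denoting mutual information, we get

$$\mathrm E\,\mathrm{KL}\big(\mathrm E[P_Z|Y]\,\big\|\,P\big)\le\frac{b+I(Z;Y)}m.\tag{5}$$

The choice $Y=T$ shows that $\mathrm E\,\mathrm{KL}(R_T\|P)\le(b+H)/m$.

Given $(Z,T)$, draw $X_1,\dots,X_n$ independently from $R_T$. Their unconditional joint law is $\nu$. Write $Y_j:=(X_1,\dots,X_j)$. Since $Z$ and $Y_j$ are conditionally independent given $T$,

$$I(Z;Y_j)\le I(T;Y_j)\le\mathrm E\,\mathrm{KL}(R_T^{\,j}\|P^j)\le\frac{j(b+H)}m.$$

For the same reason, the conditional law of $X_{j+1}$ given $Y_j$ is $\mathrm E[R_T|Y_j]=\mathrm E[P_Z|Y_j]$. We can therefore use (5) a second time, now with $Y=Y_j$. The chain rule yields

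$$\mathrm{KL}(\nu\|P^n)\le\sum_{j=0}^{n-1}\frac1m\Big(b+\frac{j(b+H)}m\Big),$$

which implies the assertion. □

A single use of (5) would give $n(b+H)/m$. The second use reduces the requirement on $m$ from order $nH$ to order $n\sqrt H$.

**Theorem 2.** Consider the model of section 2. Let $P\in\mathcal Q$, and suppose that

$$m\ge n\,\max\big\{162\,(14d+2\ln(1/\alpha)),\ 6\Lambda\big\},\tag{6}$$

where $\Lambda$ is specified below.

(i) If $G$ has a 0-certificate of size $n$ at $P$ and $\Lambda=n$, then $C_m\subset G$ with probability at least $1-\alpha$.

(ii) Assume (N) and let $0<\eta\le1$. If $G$ has an $\eta$-certificate of size $n$ at $P$ and $\Lambda=\sqrt{p\ln(5k/\eta)}$, then $C_m\subset G$ with probability at least $1-\alpha$.

(iii) Assume (N) and (T), and let $0<r\le1$. If $G$ has a 0-certificate of size $n$ at $P$ and $\Lambda=\sqrt{p\ln(100kn/r)}$, then $C_m\subset U_rG$ with probability at least $1-\alpha$.

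**Proof.** Let $\varphi$ be the certificate. By (6) we have $n\delta_m\le1/162$. Hence (1) gives

$$h^2(R,Q)\le\delta_m\ \Longrightarrow\ R^n\varphi\le Q^n\varphi+\tfrac19.\tag{7}$$

(i) Assume that $C_m\not\subset G$. Then $S^0(Q)\not\subset G$ for some $Q\in\mathcal B_m$, and (7) gives $(P_m)^n\varphi\le4/9$.

Let $V$ be the average of $\varphi(\xi_{i_1},\dots,\xi_{i_n})$ over all tuples of distinct indices. Among $n$ independent uniform indices a repetition has probability at most $n^2/(2m)\le1/12$. Thus $C_m\not\subset G$ implies $V\le5/9$, whereas $\mathrm EV\ge2/3$. Hoeffding's inequality for U-statistics with values in $[0,1]$ [10] bounds the probability of $V\le\mathrm EV-t$ by $\exp(-2\lfloor m/n\rfloor t^2)$. For $t=1/9$ this is at most $\alpha$.

(ii) Choose an $\eta/2$-net of $\Gamma\setminus G$ consisting of points of $\Gamma\setminus G$. Choose also an $\eta/2$-net, in the $\ell_1$-norm, of the probability vectors with at most $p+1$ nonzero entries. By the volume argument, $(5/\eta)^p$ and $(5k/\eta)^{p+1}$ points suffice, respectively. The number of pairs $t=(x',w')$ of net points is thus at most $e^H$ with $H:=3\Lambda^2$. For each pair define the convex set

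$$\mathcal K_t:=\{Q\in\mathcal Q:\ w'^Tf_Q(x')\le w'^Tf_Q(y)+\eta\ \ \forall y\in\Gamma\}.$$

If $Q\in\mathcal K_t$, then $x'\in S^\eta(Q)\setminus G$, so $Q^n\varphi\le1/3$. We will use only the weaker bound

$$Q^n\varphi\le\tfrac13+\tfrac1{20}\qquad\forall t\ \ \forall Q\in\mathcal K_t.\tag{8}$$

Let $\mathcal K_t^+$ be the set of all $R$ with $h^2(R,Q)\le\delta_m$ for some finitely supported $Q\in\mathcal K_t$. It is convex. By (7) and (8), $R^n\varphi\le1/2$ for all $R\in\mathcal K_t^+$.

Let $A$ be the event that $P_m$ lies in some $\mathcal K_t^+$. We claim that $C_m\not\subset G$ implies $A$. Take $Q\in\mathcal B_m$ and $x\in S^0(Q)\setminus G$. Choose $w$ by (Sc), and let $x',w'$ be nearest net points. By (N), for all $y\in\Gamma$,

$$w'^T(f_Q(x')-f_Q(y))\le\|x'-x\|+\|w'-w\|_1+w^T(f_Q(x)-f_Q(y))\le\eta.$$

So $Q\in\mathcal K_{(x',w')}$, which proves the claim.

Suppose that $A$ has probability $e^{-b}>\alpha$. On $A$ let $T$ be the first $t$ with $P_m\in\mathcal K_t^+$, and use the notation of Lemma 5.1.

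We show that $R_t^{\,n}\varphi\le1/2$ whenever $T=t$ has positive probability. Take $N$ independent samples with the conditional law of $Z$ given $T=t$, and let $\bar R$ be the average of their empirical distributions. By convexity $\bar R\in\mathcal K_t^+$, so $\bar R^n\varphi\le1/2$. Except with probability at most $n^2/(2N)$, $n$ draws from $\bar R$ come from different samples, and given this they have the law $R_t^{\,n}$. Now let $N\to\infty$.

It follows that $\nu\varphi\le1/2$, while $P^n\varphi\ge2/3$. Pinsker's inequality gives $\mathrm{KL}(\nu\|P^n)\ge1/18$. On the other hand, Lemma 5.1 and (6) give

$$\mathrm{KL}(\nu\|P^n)\le\frac1{324}+\frac1{648}+\frac1{24}<\frac1{18},$$

a contradiction.

(iii) Put $\varepsilon:=1/(20n)$ and $\eta:=\varepsilon r$. We repeat the proof of (ii) with $U_rG$ in place of $G$. Only (8) needs a new argument.

Let $Q\in\mathcal K_{(x',w')}$, and let $x''$ minimize $w'^Tf_Q(y)+\varepsilon\|y-x'\|$ on $\Gamma$. Then $\varepsilon\|x''-x'\|\le\eta$, so $\|x''-x'\|\le r$ and $x''\notin G$. By the optimality condition, $x''$ also minimizes $w'^Tf_Q(y)+\varepsilon v^Ty$ on $\Gamma$ for some $\|v\|\le1$.

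Hence $x''\in S^0(\tilde Q)$ for $\tilde Q:=(Q+\varepsilon R_v)/(1+\varepsilon)\in\mathcal Q$. Consequently $Q^n\varphi\le\tilde Q^n\varphi+n\varepsilon\le\frac13+\frac1{20}$. □

Every $\eta$-certificate is a 0-certificate, so in (ii) one may use the smaller of the two values of $\Lambda$. The set $C_m$ does not depend on $G$, $n$, $\eta$ or $r$. We note three consequences.

Firstly, fix $\Psi$ and consider any rule that computes from $n$ observations a radius around $\Psi$ covering $S^\eta(Q)$ with probability at least $2/3$, for every $Q\in\mathcal Q$. If under $P$ this radius is at most $r$ with probability at least $2/3$, the rule gives an $\eta$-certificate for $\Gamma\cap U_r\Psi$. Under the assumptions of (i) or (ii), the radius of Theorem 1-(ii) then satisfies $\beta_m\le r$ with probability at least $1-\alpha$.

Secondly, Theorem 1-(i), Theorem 1-(ii) and Theorem 2-(i) carry over to the weakly efficient points. Replace $S^0(Q)$ with $W(Q)$ in the definitions of $C_m$ and of a certificate, take $G,\Psi\subset R^k$, and use $d=p+\ell+k$. In the proof of Theorem 1 one appends $f(x,\cdot)$ to $g$, which ensures $f_Q(x)=f_P(x)$. The proof of Theorem 2-(i) is unchanged.

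Thirdly, consider the Markowitz model of section 3 with $\eta=e^{-p}$. After scaling, $\Lambda=O(p)$ in (ii). Every region of portfolios with an $\eta$-certificate of size $n$ at the true distribution therefore contains the projection of $C_m$, with probability at least $1-\alpha$, once $m$ exceeds an absolute constant times $n(p+\ln(1/\alpha))$.

## 6 The Lower Bound

We now show that no procedure has a better worst-case order, even if it is told $G$. The examples use two families of sign vectors that are far apart but look alike on few coordinates.

**Lemma 6.1.** For $M\ge50$ there are nonempty sets $\mathcal C,\mathcal D\subset\{-1,1\}^M$ with the following properties.

(a) $\sigma^T\tau\le0.8M$ for all $\sigma\in\mathcal C$ and $\tau\in\mathcal D$.

(b) Under the uniform distribution on either set, any collection of at most $M/10$ coordinates is independent and uniform.

**Proof.** We work over the field with two elements. A Hamming ball of radius $M/10$ has at most $2^{0.47M}$ points. In a uniformly random matrix with $M$ rows and $\lceil M/2\rceil$ columns, a given nonempty set of rows sums to zero with probability at most $2^{-M/2}$. So there is a matrix in which every set of at most $M/10$ rows is linearly independent.

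Let $\mathcal C$ be its column space. Then $\mathcal C$ and all its cosets satisfy (b). Since $2^{\lceil M/2\rceil+0.47M}<2^M$, some word has distance greater than $M/10$ from $\mathcal C$. Let $\mathcal D$ be its coset, and pass to signs. □

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $p\ge2$, $k\ge1$, $n\ge1000$ and $0\le\eta\le(np)^{-8}$. Put

$$\Lambda:=\min\{n,\sqrt{p\ln(5k/\eta)}\},$$

with $\Lambda=n$ for $\eta=0$. Then there are a convex problem with $p$ variables, $k$ objectives, finite $\Xi$, $\ell=0$ and property (N), a closed set $G$, and a finite family $\mathcal P$ of distributions such that

(i) $G$ has an $\eta$-certificate of size $n$ at every $P\in\mathcal P$;

(ii) for $m\le c\,n(p+\Lambda)$, no single function is a 0-certificate of size $m$ for $G$ at all $P\in\mathcal P$.

**Proof.** The case $\eta=0$ follows from the case of a sufficiently small positive $\eta$. So let $\eta>0$. We describe a common scheme and then three problems. Objectives are repeated, if necessary, to bring their number to $k$.

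*The distributions.* Let $M\ge50$, $1\le B\le M$ and $\theta\le1/2$. There is an idle scenario $o$ with $f(\cdot,o)=0$. The informative scenarios are the triples $(b,j,s)$ with block $b\le B$, position $j\le M$ and sign $s=\pm1$.

For $\sigma\in(\{-1,1\}^M)^B$ let $R_\sigma$ be uniform on the triples $(b,j,\sigma_{b,j})$. Let $P_\sigma$ draw from $R_\sigma$ with probability $\theta$ and give $o$ otherwise. We take $\mathcal P:=\{P_\tau:\tau\in\mathcal D^B\}$.

Each problem will have a closed set $Z\subset\Gamma$, and $G:=\{x\in\Gamma:\operatorname{dist}(x,Z)\ge\eta\}$. For each $\sigma\in\mathcal C^B$ we will give a distribution $Q_\sigma$ with

$$\mathrm{TV}(Q_\sigma,P_\sigma)\le\frac{\theta}{BM},\qquad S^0(Q_\sigma)\cap Z\ne\emptyset.\tag{9}$$

Suppose that

$$m\le\frac{BM}{100\,\theta}.\tag{10}$$

By the Chernoff bound, the probability that some block receives more than $M/10$ observations is at most $B(e/10)^{M/10}\le1/10$. By Lemma 6.1-(b), the averages of $P_\sigma^m$ over $\mathcal C^B$ and of $P_\tau^m$ over $\mathcal D^B$ agree outside this event. Replacing $P_\sigma$ with $Q_\sigma$ adds at most $1/100$ to their distance. A common certificate would force a distance of at least $1/3$. Hence none exists under (9) and (10).

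*The tailored certificates.* For an arbitrary $Q$ let $\theta_Q$ be the mass of the informative scenarios and $Q'$ the conditional law on them. For given $\tau$ we will call certain laws $Q'$ *good*. We will also give a test, based on $n_1\ge50$ informative observations, that accepts $R_\tau$ with probability at least $0.9$ and any law that is not good with probability at most $0.1$.

Put $\theta:=4n_1/n$. The certificate accepts if at least $n_1$ observations are informative and the test accepts the first $n_1$ of them. Under $P_\tau$ this has probability at least $0.8$, by Chebyshev's inequality. If $\theta_Q\le\theta/12$ it has probability at most $1/3$, by Markov's inequality. The same bound holds if $Q'$ is not good. It remains to verify:

**(D)** If $\theta_Q>\theta/12$ and $Q'$ is good, then each point of $Z$ can be improved by more than $2\eta$ in all objectives simultaneously.

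Indeed, (D) and (N) imply $S^\eta(Q)\subset G$ for these $Q$. Note that $\theta\ge1/n$.

*First problem: many variables.* Let $p>50$, $B=1$ and $M=p-1$. Let $\Gamma$ be the convex hull of $0$ and the points $x_\tau:=(\tau,1)/(2\sqrt p)$, $\tau\in\mathcal D$. Put $Z:=\{0\}$ and

$$f(x,(1,j,s)):=\tfrac12(0.8\,x_p-s\,x_j).$$

For $Q_\sigma:=P_\sigma$ the objective is nonnegative at every vertex, by Lemma 6.1-(a). So (9) holds.

Call $Q'$ good if $\int s\tau_j\,dQ'\ge0.9$. The test checks that $s=\tau_j$ in all of $n_1=50$ observations; note that $0.95^{50}<0.1$. In the situation of (D), the point $x_\tau$ improves on $0$ by at least $\theta/(480\sqrt p)>2\eta$. The right side of (10) equals $(p-1)n/20000$.

For $p\le50$ we replace the family with a single distribution $P$, which gives mass $\theta=200/n$ to one informative scenario with objective $-x_1$. Take $\Gamma=[0,1]\times\{0\}$, $Z=\{0\}$, $n_1=50$ and a test that always accepts. Then (D) holds. Under the point mass at $o$ the point $0$ is optimal, and the $m$-fold product of this law is within $m\theta$ of $P^m$. Hence a certificate needs $m\ge n/600$.

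In both cases we have a lower bound of order $np$.

*The test for the other two problems.* Call $Q'$ good if $\mathrm{TV}(Q',R_\tau)<1/20$. Equality with a known distribution on $N$ points can be tested against distance at least $1/20$, with both error probabilities at most $0.1$, from $O(\sqrt N)$ observations [25]. So we may take $n_1=\lceil C_1\sqrt{BM}\rceil$ with an absolute constant $C_1\ge50$. The right side of (10) is then at least

$$\frac{n\sqrt{BM}}{800\,C_1}.\tag{11}$$

By Lemma 6.1-(a), every good $Q'$ satisfies

$$\int s\,\sigma_{b,j}\,dQ'\le0.9\qquad\forall\sigma\in\mathcal C^B.\tag{12}$$

*Second problem: many objectives.* Let $B=p\le M$ and $4^M\le k$. Take $\Gamma:=\{x\ge0:\sum_ix_i\le1/2\}$ and $Z:=\{0\}$. For each $a\le p$ and $\omega\in\mathcal C$ there is the linear objective

$$f^{a,\omega}(x,(b,j,s)):=\tfrac12\Big(1_{\{b=a\}}\,s\,\omega_j\,x_a-p^{-2}\sum_ix_i\Big).$$

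Their number is at most $p2^M\le k$. Under $Q_\sigma:=P_\sigma$, the $p$ expected objectives with indices $(a,\sigma_a)$ sum to zero at every $x$. They cannot all be negative, so (9) holds.

To verify (D), let $c_a:=\max_{\omega\in\mathcal C}\int1_{\{b=a\}}s\,\omega_j\,dQ'$. We have $c_a\ge0$, because the average of these integrals over $\omega$ vanishes. By (12), $\sum_ac_a\le0.9$.

Put $x_a:=\kappa/(c_a+0.05/p)$, where $\kappa$ is chosen so that $\sum_ax_a=1/2$. The inequality between harmonic and arithmetic means gives $\kappa\le0.95/(2p^2)$. Every objective then satisfies

$$f_Q^{a,\omega}(x)\le\frac{\theta_Q}2\Big(\kappa-\frac1{2p^2}\Big)\le-\frac{\theta}{960\,p^2}<-2\eta.$$

*Third problem: small tolerance.* Let $B=1$, $u:=p^{-1/2}$ and $\zeta:=2^{-M/(p-1)}$. Assume $M\le n^2$ and $\zeta^2\ge\sqrt\eta$. Write the points of $\Gamma:=[0,u]^p$ as $(t,y)$ with $y\in[0,u]$, and let $Z:=\{y=u\}$.

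A grid in $[0,u]^{p-1}$ provides points $t_\omega$, $\omega\in\mathcal C$, with mutual distances at least $u\zeta$. Put $a_\omega(t):=t_\omega^Tt-\|t_\omega\|^2/2$ and

$$f((t,y),(1,j,s)):=\frac1M\max_{\omega\in\mathcal C}\Big\{a_\omega(t)+\frac{u\zeta^2}4\,y\,(1-s\,\omega_j)\Big\}.$$

For each $\sigma\in\mathcal C$ add a scenario $o_\sigma$, not counted as informative, with objective $-t_\sigma^Tt$. All these functions are convex and 1-Lipschitz.

Let $Q_\sigma$ arise from $P_\sigma$ by moving the mass $\theta/M$ from $o$ to $o_\sigma$. The choice $\omega=\sigma$ in the maximum shows that $f_{Q_\sigma}\ge-\theta\|t_\sigma\|^2/(2M)$ on $\Gamma$. Equality holds at $(t_\sigma,u)$, because $a_\sigma(t_\sigma)-a_\omega(t_\sigma)\ge u^2\zeta^2/2$ for $\omega\ne\sigma$. So (9) holds.

To verify (D), fix $t$ and choose $\omega$ maximizing $a_\omega(t)$. The added scenarios do not involve $y$, so (12) gives

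$$f_Q(t,u)-f_Q(t,0)\ge\frac{\theta_Q\,u^2\zeta^2}{40M}\ge\frac{\sqrt\eta}{480\,p\,n^3}>2\eta.$$

*Choice of the parameters.* Put $c_2:=(16C_1)^{-2}$ and $C_2:=\sqrt{50/c_2}$. If $\Lambda\le C_2p$, the first problem proves the theorem. Otherwise note that

$$\Lambda^2\le3p\max\{\ln k,\ln(1/\eta)\}.$$

If $k\ge1/\eta$, take the second problem with $M=\lfloor c_2\Lambda^2/p\rfloor$. Then $50p\le M\le3c_2\ln k$, so $4^M\le k$. If $k<1/\eta$, take the third problem with $M=\lfloor c_2\Lambda^2\rfloor$. Then $50\le M\le6c_2(p-1)\ln(1/\eta)$, so $\zeta^2\ge\sqrt\eta$.

In both cases $c_2\Lambda^2/2\le BM\le c_2n^2$. The upper estimate ensures $\theta\le1/2$ and $M\le n^2$. The lower estimate shows that (11) is at least a constant multiple of $n\Lambda$, and hence of $n(p+\Lambda)$. □

Together with Theorems 1 and 2 for $\alpha=1/3$, this determines the price of universality.

**Corollary.** Let $m^*(n,p,k,\eta)$ be the smallest sample size for which every convex problem with $p$ variables, $k$ objectives, $\ell=0$ and property (N) admits one confidence set with the following two properties:

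- under every $Q\in\mathcal Q$ it covers each point of $S^0(Q)$ with probability at least $2/3$;
- under every $P\in\mathcal Q$ it lies, with probability at least $2/3$, in each given $G$ that has an $\eta$-certificate of size $n$ at $P$.

For $p\ge2$, $k\ge1$, $n\ge1000$ and $0\le\eta\le(np)^{-8}$ we have, up to absolute constant factors,

$$m^*(n,p,k,\eta)\asymp n\Big(p+\min\big\{n,\sqrt{p\ln(5k/\eta)}\big\}\Big).$$

Convexity cannot be dropped. In the first problem, keep only the vertices of $\Gamma$, relabel them as points of the real line, and let $G$ consist of all except the former origin. The argument with $\eta=0$ is unchanged and gives a lower bound of order $Mn$ for arbitrary $M$. For nonconvex problems there is thus no bound in terms of $n$, $p$ and $k$.
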